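\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\ctv}[1]{\TV(#1,\pi^\star\,|\,\rho)}
\newcommand{\ptl}{\mathsf{ptl}}
\newcommand{\ful}{\mathsf{ful}}
\newcommand{\tab}{\Pi_{\mathsf{tab}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
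\newcommand{\PSL}{\textsf{Partial SLs}}
\newcommand{\SL}{\textsf{Soft Labels}}

\title{Exact Limits of Knowledge Transfer over Finite Domains\\ with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately, in total variation, a student can copy a teacher that reports the probability of each of its $n$ sampled labels. For unrestricted tables with $S$ inputs and $A$ labels, Zhao and Zhu showed that the minimax rate is $SA/n$, and they left function approximation open. We treat every model whose probabilities are quasi-concave in a $d$-dimensional parameter. This includes tabular, log-linear and autoregressive softmax models. Minimizers of the squared error logit loss can fail already for $d=3$, but a one-sided variant has risk at most $d/(n+1)$, with no dependence on the domain sizes, the horizon or any norm. Its error exceeds $\eps$ with probability at most $\PP(\mathsf{Binomial}(n,\eps)<d)$. For all $n\ge d$ and $\eps\in(0,1)$, this is exactly the minimax failure probability in the worst case over log-linear models, even when the teacher reveals complete soft labels. We also determine the rate under complete soft labels for every feature map. In the original tabular problem, we show that the minimax risk is $(0.154\ldots+O(A^{-1/2}))\,SA/n$ for all $n\ge SA$.
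\end{abstract}

\section{Introduction}

A teacher model can tell its student more than which label it drew. In knowledge distillation it discloses its whole predictive distribution \citep{ba,hinton}. A language model behind an interface may disclose only the probability of the response that it generated. \citet{zz} measured the value of such disclosures on a finite input space $\cS$ of size $S$ and a finite label space $\cA$ of size $A$. The minimax rate is $\sqrt{SA/n}$ from labels alone. It is $SA/n$ when every label comes with its probability (\PSL), and $S/n$ when every input comes with the full distribution (\SL).

These rates assume that nothing is known about the teacher, and the students that attain them memorize a table. They give no guarantee when most input-label pairs are never seen, as happens when inputs are prompts and labels are sentences. The student then has to generalize through a parametric model. A reported probability is a nonlinear function of the parameter, because it involves a normalizing sum over all unseen labels, so it is unclear whether the fast rate survives. This leads to our question:
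\begin{center}
\emph{What is the limit of transfer with one probability per sample, for a model with $d$ parameters?}
\end{center}
We answer it for the loss used by \citet{zz},
\[
\ctv{\hat\pi}=\sum_{s\in\cS}\rho(s)\,\TV\big(\hat\pi(\cdot|s),\pi^\star(\cdot|s)\big),
\]
where $\pi^\star$ is the teacher, $\hat\pi$ is the student and $\rho$ is the input distribution.

\subsection{Main Contributions and Clarifications}

The main result is Corollary~\ref{cor:main}. In the worst case over $d$-dimensional log-linear models, the minimax probability of an error larger than $\eps$ equals
\begin{equation}\label{eq:B}
B_{n,d}(\eps):=\sum_{i=0}^{d-1}\binom ni\eps^i(1-\eps)^{n-i}.
\end{equation}
The upper bound holds for all quasi-concave models (Definition~\ref{def:qc}). Tables are the case $d=S(A-1)$. We therefore recover the rate $SA/n$ and remove the extra factors from its high-probability form. Table~\ref{tab:results} collects the results.

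\begin{table}[htbp]
\centering\small
\caption{Comparison with \citet{zz}. ``Tail'' is the error at confidence $1-\delta$. The rank $r(\phi)$ is defined in Section~\ref{sec:soft}. Rates are capped at $1$, and the conditions are given in the theorems.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
Transfer via & Model, criterion & Zhao and Zhu & This paper\\
\midrule
\PSL & dimension $d$, failure probability & open & $B_{n,d}(\eps)$, exact in the worst case\\
 & dimension $d$, mean & open & at most $d/(n+1)$\\
 & softmax head of rank $k$, tail & open & $\Theta\big((kA+\log\frac1\delta)/n\big)$\\
 & tabular, tail & $O\big(\frac{S(A+\sqrt{A\log(S/\delta)})}{n}\log\frac S\delta\big)$ & $\Theta\big((SA+\log\frac1\delta)/n\big)$\\
 & tabular, mean & $\Theta(SA/n)$ & $(0.154\ldots+O(A^{-1/2}))SA/n$\\
\midrule
\SL & any feature map $\phi$, tail & open & $\Theta\big((r(\phi)+\log\frac1\delta)/n\big)$\\
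 & tabular, tail & $O\big((S+\sqrt S\log\frac1\delta)/n\big)$ & $\Theta\big((S+\log\frac1\delta)/n\big)$\\
\bottomrule
\end{tabular}
\end{table}

The main observation is that total variation is controlled by how often the student \emph{underestimates} the teacher. The student thus only needs to dominate the reported probabilities. Matching a probability is a nonconvex constraint, whereas dominating it is a convex one, and the theory of random convex programs applies. For the converse we build a log-linear model that meets the resulting bound.

Three clarifications are in order. First, \eqref{eq:B} is exact as a supremum over models, and the hard models have very large label spaces. For individual models we prove matching rates for tables and every softmax head under \PSL, and for every feature map under \SL. Second, the two tabular tail bounds could also be obtained from concentration of the missing mass. The substantial advances are function approximation, the exact failure probability and the tabular constant. Third, we make no new claim about hard labels.

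\subsection{Related Works on Learning from Teacher Probabilities}

The protocols and the tabular rates are due to \citet{zz}. Their last appendix conjectures a lower bound of order $d/n$ on the parameter error of log-linear students under \PSL, and proposes to bound total variation through the parameter error. Our analysis bypasses the parameter, which need not be identifiable. For norm-bounded log-linear and autoregressive models, maximum likelihood gives total variation $\tilde O(\sqrt{d/n})$ from hard labels; see \citet{fbm}. \citet{rohatgi} use expert densities to reduce the effect of misspecification in imitation learning. With complete soft labels, \citet{pl} show that a binary linear student recovers the teacher on the span of the data, a mechanism that Section~\ref{sec:soft} extends to all feature maps. \citet{xsd} study how soft labels affect stochastic gradient descent.

The closest works on fast rates from noiseless side information are \citet{jyf} and \citet{jf}. The first turns deterministic preferences into hard constraints and obtains parameter error $O(1/n)$, under assumptions on the family and with problem-dependent constants. The second treats samples annotated with qualities and uses sample compression. To our knowledge, the assumption-free bound $d/(n+1)$ for log-linear models and the minimax identity \eqref{eq:B} are new.

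Several of our tools are known. Writing total variation as an expectation of a likelihood ratio is standard in testing with access to probabilities \citep{cr}. The binomial tail for random convex programs is due to \citet{cg}, following \citet{cc}; see also \citet{cal}. Our feasible sets can have empty interior, so Appendix~\ref{app:aux} proves the version that we need by their method. We claim no novelty for that lemma; see \citet{fl} and the work of Zhang and Yang on interior-free beta tails cited there.

\section{Preliminaries}

\paragraph{Notation.} The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide universal constants only. We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $\TV(p,q)=\frac12\|p-q\|_1$. Unlabeled norms are Euclidean and logarithms are natural. The set of conditional distributions on $\cA$ given $\cS$ is $\Delta(\cA|\cS)$. Both spaces are always finite, and $A\ge2$.

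\subsection{Common Setup}

The student knows a model $\Pi\subset\Delta(\cA|\cS)$. Except in Section~\ref{sec:mis}, $\pi^\star\in\Pi$. The student receives i.i.d.\ pairs $(s_i,a_i)\sim\rho\times\pi^\star$, $i\in[n]$, where $\rho$ is arbitrary and unknown. Under \PSL{} ($\ptl$) the $i$-th pair carries the feedback $\pi^\star(a_i|s_i)$. Under \SL{} ($\ful$) it carries $\pi^\star(\cdot|s_i)$.

\begin{definition}\label{def:qc}
A model $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\emptyset\ne\Theta\subset\RR^d$ is \emph{quasi-concave of dimension $d$} if $\{\theta\in\Theta:\pi_\theta(a|s)\ge c\}$ is a closed convex subset of $\RR^d$ for all $s$, $a$ and $c\ge0$.
\end{definition}

In each of the following examples, $\pi_\theta(a|s)$ is continuous and either affine or log-concave in $\theta$. All of them are therefore quasi-concave.
\begin{itemize}
\item The \emph{tabular} model $\tab=\Delta(\cA|\cS)$ has $d=S(A-1)$.
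\item For $\phi:\cS\times\cA\to\RR^d$, the \emph{log-linear} model $\Pi_\phi$ consists of $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$, $\theta\in\RR^d$.
\item A \emph{softmax head of rank $k$} is $\Pi_\phi$ with $\phi(s,a)=e_a\otimes x(s)$. Here the embeddings $x(s)$ span $\RR^k$, the vectors $e_1,\dots,e_{A-1}$ are the standard basis of $\RR^{A-1}$, and $e_A=0$. Thus $d=k(A-1)$.
\item An \emph{autoregressive} model has labels $a=(a^1,\dots,a^H)$ and $\pi_\theta(a|s)=\prod_h\pi_\theta(a^h|s,a^1,\dots,a^{h-1})$, with each factor log-linear in $\theta\in\RR^d$. Here \PSL{} reveal one number for the whole response.
\end{itemize}

\subsection{Quantities of Interest}

For a protocol $\mathsf p\in\{\ptl,\ful\}$, the minimax risk and the minimax failure probability are
\[
R_n^{\mathsf p}(\Pi)=\inf_{\hat\pi}\sup_{\rho,\,\pi^\star\in\Pi}\EE\,\ctv{\hat\pi},
\qquad
P_n^{\mathsf p}(\Pi,\eps)=\inf_{\hat\pi}\sup_{\rho,\,\pi^\star\in\Pi}\PP\big(\ctv{\hat\pi}>\eps\big).
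\]
Students may be randomized and need not output a member of $\Pi$. The minimax error at confidence $1-\delta$ is $Q_n^{\mathsf p}(\Pi,\delta)=\inf\{\eps\ge0:P_n^{\mathsf p}(\Pi,\eps)\le\delta\}$. Each of the three quantities is at least as large for $\ptl$ as for $\ful$.

\section{Transfer via \PSL}

\subsection{Hardness of Estimation}

The first lower bound holds even for the stronger protocol. Both results of this subsection are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lb}
For all $n\ge d\ge1$, $\eps\in(0,1)$ and $\gamma>0$, there are finite $\cS,\cA$ and $\phi:\cS\times\cA\to\RR^d$ such that
\[
P_n^{\ptl}(\Pi_\phi,\eps)\ \ge\ P_n^{\ful}(\Pi_\phi,\eps)\ \ge\ B_{n,d}(\eps)-\gamma .
\]
\end{theorem}

If constant factors are ignored, no special construction is needed, because every softmax head is hard.

\begin{theorem}\label{thm:lbhead}
Let $\Pi$ be a softmax head of rank $k$, or let $\Pi=\tab$ and $k=S$. If $d=k(A-1)\ge2$, then for all $n\ge1$ and $\delta\in(0,1/8]$,
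\[
R_n^{\ptl}(\Pi)\gtrsim\min\Big\{1,\frac dn\Big\},\qquad
Q_n^{\ptl}(\Pi,\delta)\gtrsim\min\Big\{1,\frac{d+\log(1/\delta)}{n}\Big\}.
\]
\end{theorem}

\subsection{Failure of the Squared Error Logit Loss}

\citet{zz} attain the tabular rate with an arbitrary minimizer of
\[
\mathsf{SEL}(\pi)=\frac12\sum_{i=1}^n\big[\log\pi^\star(a_i|s_i)-\log\pi(a_i|s_i)\big]^2 .
\]
That guarantee does not extend to log-linear models, as we prove in Appendix~\ref{app:sel}.

\begin{theorem}\label{thm:sel}
For all $n\ge1$ and $\gamma\in(0,1)$, there are a log-linear model $\Pi_\phi$ with $d=3$, a teacher $\pi^\star\in\Pi_\phi$ and a distribution $\rho$ with the following property. With probability at least $1-\gamma$, some $\pi\in\Pi_\phi$ has $\mathsf{SEL}(\pi)=0$ and $\ctv{\pi}\ge1-\gamma$.
\end{theorem}

\subsection{One-Sided Squared Error Logit Loss}

We make two changes: we penalize only underestimation, and we break ties by the norm. The student is $\pi_{\hat\theta}$, where
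\begin{equation}\label{eq:student}
\hat\theta=\arg\min\big\{\|\theta\|:\ \theta\in\Theta,\ \ \pi_\theta(a_i|s_i)\ge\pi^\star(a_i|s_i)\text{ for all }i\in[n]\big\}.
\end{equation}
Equivalently, $\hat\theta$ is the least-norm minimizer of $\frac12\sum_i[\log\pi^\star(a_i|s_i)-\log\pi_\theta(a_i|s_i)]_+^2$. The feasible set is closed and convex and contains the teacher's parameter, so $\hat\theta$ exists and is unique. For log-linear and autoregressive models, taking logarithms turns \eqref{eq:student} into a convex program with $n$ smooth constraints.

Overestimation needs no penalty because both distributions are normalized. For every $\pi\in\Delta(\cA|\cS)$,
\begin{equation}\label{eq:onesided}
\ctv{\pi}=\EE_{(s,a)\sim\rho\times\pi^\star}\Big(1-\frac{\pi(a|s)}{\pi^\star(a|s)}\Big)_+
\le\PP_{(s,a)\sim\rho\times\pi^\star}\big(\pi(a|s)<\pi^\star(a|s)\big).
\end{equation}
The right side is the probability of violating a fresh constraint of \eqref{eq:student}. Appendix~\ref{app:ub} deduces the following bound.

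\begin{theorem}\label{thm:ub}
Let $\Pi$ be quasi-concave of dimension $d$, with $1\le d\le n$. For all $\rho$, $\pi^\star\in\Pi$ and $\eps\in(0,1)$,
\[
\PP\big(\ctv{\pi_{\hat\theta}}>\eps\big)\le B_{n,d}(\eps).
\]
Consequently $\EE\,\ctv{\pi_{\hat\theta}}\le d/(n+1)$, and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\ctv{\pi_{\hat\theta}}\le\frac{2\,(d+\log(1/\delta))}{n}.
\]
\end{theorem}

\begin{corollary}[Main result]\label{cor:main}
Let $n\ge d\ge1$ and $\eps\in(0,1)$. Let $\Pi$ range over the log-linear models of dimension $d$ on finite domains, or over all the quasi-concave ones. Then
\[
\sup_\Pi P_n^{\ptl}(\Pi,\eps)=\sup_\Pi P_n^{\ful}(\Pi,\eps)=B_{n,d}(\eps),
\qquad
(1-d^{-1/3})^2\,\frac dn\le\sup_\Pi R_n^{\ptl}(\Pi)\le\frac d{n+1}.
\]
Moreover, both bounds of Theorem~\ref{thm:lbhead} are tight up to universal constants.
\end{corollary}

In the worst case, then, one probability per sample is worth exactly as much as the whole predictive distribution. The leading constant $1$ in the risk bound is optimal as $d\to\infty$.

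\begin{remark}[Finite precision]
Suppose that the teacher reports a fixed rounding $\tilde p(a|s)\in[(1-\eta)\pi^\star(a|s),\pi^\star(a|s)]$, and that \eqref{eq:student} uses $\tilde p$. The teacher remains feasible, and the integrand in \eqref{eq:onesided} is at most $\eta$ wherever $\pi\ge\tilde p$. The same proof gives $\PP(\ctv{\pi_{\hat\theta}}>\eta+\eps)\le B_{n,d}(\eps)$.
\end{remark}

In realizable binary classification, VC dimension $d$ suffices for the rate $d/n$ \citep{hlw}. The analogue is false here, so convexity cannot be replaced by a bound on the pseudo-dimension of the functions $(s,a)\mapsto\pi(a|s)$.

\begin{proposition}\label{prop:log}
For all $d\ge1$ and $n\ge3d$, some model $\Pi$ of pseudo-dimension $d$ has $R_n^{\ptl}(\Pi)\gtrsim\frac dn\log\frac nd$.
\end{proposition}

\subsection{Misspecified Teachers}\label{sec:mis}

The equality in \eqref{eq:onesided} lets the student estimate its own loss. It can therefore compete with the best member of its model with leading constant $1$. The student in Appendix~\ref{app:mis} uses exhaustive search.

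\begin{theorem}\label{thm:mis}
Let $\Pi$ be quasi-concave of dimension $d$, with $1\le d\le n$. Under \PSL{} there is a student $\hat\pi\in\Pi$ such that for all $\rho$, all $\pi^\star\in\Delta(\cA|\cS)$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\ctv{\hat\pi}\le\opt+O\Big(\sqrt{\frac{\opt\cdot\Lambda}{n}}+\frac\Lambda n\Big),
\]
where $\opt=\inf_{\pi\in\Pi}\ctv{\pi}$ and $\Lambda=d\log(en/d)+\log(1/\delta)$.
\end{theorem}

\subsection{The Tabular Constant}

For large $A$, the proofs of \citet{zz} place the constant in front of $SA/n$ between $1/(4e)$ and $17/9$. We identify it as
\begin{equation}\label{eq:kappa}
\kappa=\max_{\lambda\ge0}\frac{\lambda}{(1+e^{\lambda/2})^2}=0.154\ldots
\end{equation}

\begin{theorem}\label{thm:const}
For all $S\ge1$, $A\ge2$ and $n\ge SA$,
\[
R_n^{\ptl}(\tab)=\big(\kappa+O(A^{-1/2})\big)\frac{SA}{n}.
\]
The upper bound holds for the student that copies the reported probabilities and, at each input, spreads the remaining mass evenly over the unseen labels.
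\end{theorem}

This is the minimizer of $\mathsf{SEL}$ that Zhao and Zhu used in their simulations. The two halves of the proof are in Appendices~\ref{app:support} and~\ref{app:const}.

\section{Transfer via \SL}\label{sec:soft}

For a feature map $\phi$, let $V_s=\operatorname{span}\{\phi(s,a)-\phi(s,b):a,b\in\cA\}$. Comparing log-odds shows that
\begin{equation}\label{eq:ident}
\pi_\theta(\cdot|s)=\pi_{\theta'}(\cdot|s)\iff\theta-\theta'\perp V_s .
\end{equation}
Call $T\subset\cS$ \emph{irredundant} if $V_s\not\subset\sum_{t\in T\setminus\{s\}}V_t$ for every $s\in T$. Let $r(\phi)$ be the largest size of an irredundant set. Then $r(\phi)\le\min\{d,S\}$. A softmax head of rank $k$ has $V_s=\RR^{A-1}\otimes x(s)$, so $r(\phi)=k$.

\subsection{A Lower Bound for Every Feature Map}

\begin{theorem}\label{thm:lbsoft}
If $r=r(\phi)\ge2$, then for all $n\ge1$ and $\delta\in(0,1/8]$,
\[
R_n^{\ful}(\Pi_\phi)\gtrsim\min\Big\{1,\frac rn\Big\},\qquad
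Q_n^{\ful}(\Pi_\phi,\delta)\gtrsim\min\Big\{1,\frac{r+\log(1/\delta)}{n}\Big\}.
\]
\end{theorem}

\subsection{Kullback--Leibler Divergence Minimization}

With complete soft labels, the usual loss is optimal however ties are broken. The proof is in Appendix~\ref{app:kl}.

\begin{theorem}\label{thm:kl}
Let $\pi^\star\in\Pi_\phi$ and $r=r(\phi)$. Let $\hat\pi$ be any minimizer of $\sum_i\mathsf{KL}(\pi^\star(\cdot|s_i)\|\pi(\cdot|s_i))$ over $\Pi_\phi$. Then $\EE\,\ctv{\hat\pi}\le(r+1)/(n+1)$, and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\ctv{\hat\pi}\le\frac{e\,(r+1+\log(1/\delta))}{n}.
\]
The same holds for $\tab$ with $r=S$.
\end{theorem}

For every softmax head with $k\ge2$, the two rates are thus $kA/n$ and $k/n$. They are the tabular rates with the number of inputs replaced by the rank of the embedding.

\section{Conclusion}

One probability per sample gives the rate $d/n$ in every quasi-concave model, and the student \eqref{eq:student} is exactly minimax in the worst case over such models. We leave two questions open.
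\begin{itemize}
\item For an arbitrary fixed feature map with $r(\phi)\ge2$, we place the risk under \PSL{} between the orders $r(\phi)/n$ and $d/n$. Is it always of order $\dim(\sum_sV_s)/n$ for large $n$?
\item Can the logarithm in Theorem~\ref{thm:mis} be removed, and which guarantees under misspecification can an efficient student achieve?
\end{itemize}

\appendix

\section{Information-Theoretic Arguments}\label{app:lower}

Each lower bound averages over a prior on teachers. Conditioning on the data always includes conditioning on the student's internal randomness. We write $\TV_s=\TV(\hat\pi(\cdot|s),\pi^\star(\cdot|s))$.

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
\emph{Inputs.} Fix $\eps'\in(\eps,1)$ and an integer $N>d$ with $g:=\eps'(1-d/N)-\eps>0$. Let $\cS=\{0,\dots,N\}$, with $\rho(0)=1-\eps'$ and $\rho(s)=\eps'/N$ for $s\ge1$. Put $x_0=0$ and $x_s=(1,s,\dots,s^{d-1})$ for $s\ge1$. Any $d$ of $x_1,\dots,x_N$ are linearly independent. Hence there is $h>0$ such that each of them has distance at least $h$ from the span of any $d-1$ or fewer of the others.

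\emph{Labels.} For an integer $M\ge1$, let
\[
\cA=\{(j,l)\in\mathbb Z^2:|j|\le M,\ 1\le l\le2^{M^2-j^2}\},\qquad\phi(s,(j,l))=(2\log2)\,j\,x_s .
\]
Write $t_s=\langle\theta,x_s\rangle$. Under $\pi^\star=\pi_\theta$, the first coordinate $j$ of the label at $s$ has probability proportional to $2^{-(j-t_s)^2}$. If $|t_s|\le M$, these weights sum to at least $2^{-1/4}$. For an integer $K\ge1$, the weights with $|j-t_s|>K$ sum to at most $2\sum_{i\ge K}2^{-i^2}\le2^{2-K}$. Testing total variation on the event $\{|j-t_s|\le K\}$ gives
\begin{equation}\label{eq:overlap}
1-\TV_s\le\hat\pi\big(|j-t_s|\le K\,\big|\,s\big)+2^{3-K}+\mathbf 1\{|t_s|>M\}.
\end{equation}

\emph{Posterior.} Draw $\theta\sim\mathcal N(0,\sigma^2I_d)$, and add the numbers $t_{s_i}$ to the data. The inputs are independent of $\theta$. Given the inputs and these numbers, the labels and soft labels carry no further information about $\theta$.

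Let $G$ be the event that at most $d-1$ of $s_1,\dots,s_n$ are nonzero, so $\PP(G)=B_{n,d}(\eps')$. Fix an input sequence in $G$, and let $U$ be the set of unseen nonzero inputs. Then $\rho(U)\ge\eps+g$. For $s\in U$, the posterior of $t_s$ is Gaussian with standard deviation at least $\sigma h$. It gives each interval of length $2K$ probability at most $K/(\sigma h)$. So \eqref{eq:overlap} yields
\[
\EE[1-\TV_s\mid s_1,\dots,s_n]\le\zeta:=\frac K{\sigma h}+2^{3-K}+\max_{s'}\PP(|t_{s'}|>M).
\]
If $\ctv{\hat\pi}\le\eps$, then $\sum_{s\in U}\rho(s)(1-\TV_s)\ge g$. By Markov's inequality this has conditional probability at most $\zeta/g$. Therefore
\[
P_n^{\ful}(\Pi_\phi,\eps)\ge B_{n,d}(\eps')-\zeta/g .
\]
Choose $\eps'$ with $B_{n,d}(\eps')\ge B_{n,d}(\eps)-\gamma/2$. Then take $K$, $\sigma$ and $M$ large, in that order, so that $\zeta/g\le\gamma/2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lbhead} and~\ref{thm:lbsoft}}

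The next lemma adapts the argument of \citet{ehkv}. The pairing of labels in the proof of Theorem~\ref{thm:lbhead} follows \citet{zz}.

\begin{lemma}\label{lem:bits}
Fix a protocol, a model $\Pi$ and $m\ge1$. Suppose that for every $w\in(0,\frac1{4m}]$ there are a distribution $\rho$, disjoint blocks $E_1,\dots,E_m\subset\operatorname{supp}(\rho)\times\cA$ and teachers $\pi_\tau\in\Pi$, $\tau\in\{\pm1\}^m$, such that:
\begin{enumerate}
\item[(i)] on $E_j$, the probability $\pi_\tau(a|s)$ and the feedback depend on $\tau$ only through $\tau_j$, and on the rest of $\operatorname{supp}(\rho)\times\cA$ outside the blocks they do not depend on $\tau$;
\item[(ii)] every block has probability $w$ under every $\rho\times\pi_\tau$;
\item[(iii)] flipping $\tau_j$ changes $\rho\times\pi_\tau$ by at least $w$ in $\ell_1(E_j)$.
\end{enumerate}
Then $R_n(\Pi)\gtrsim\min\{1,m/n\}$, and $Q_n(\Pi,\delta)\gtrsim\min\{1,(m+\log(1/\delta))/n\}$ for $\delta\le1/8$.
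\end{lemma}

\begin{proof}
Let $\tau$ be uniform, and let $u$ be the number of blocks that contain no sample. Flipping the $u$ corresponding bits preserves the posterior and moves the teacher by at least $uw/2$ in $\TV(\cdot,\cdot\,|\,\rho)$. By the triangle inequality, the loss is at least $uw/4$ with posterior probability at least $1/2$.

First take $w=1/(4\max\{m,n\})$. Then $\EE[m-u]\le mnw\le m/4$, so $\PP(u\ge m/2)\ge1/2$. The loss is therefore at least $\min\{1,m/n\}/32$ with probability at least $1/4>\delta$.

Next take $mw=\min\{\frac14,\frac1{2n}\log\frac1{4\delta}\}$. Then $\PP(u=m)=(1-mw)^n\ge e^{-2nmw}\ge4\delta$, so the loss is at least $mw/4$ with probability at least $2\delta$. Since $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, the two choices together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbsoft}]
Name the elements of a largest irredundant set $1,\dots,r$. For $j<r$, choose a vector $v_j$ that is orthogonal to $V_i$ for all $i\in[r]\setminus\{j\}$ but not to $V_j$. Let $\pi_\tau$ have parameter $\lambda\sum_{j<r}\tau_jv_j$. By \eqref{eq:ident}, $\pi_\tau(\cdot|r)$ is uniform, and for $j<r$ the distribution $\pi_\tau(\cdot|j)$ depends only on $\tau_j$.

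The function $a\mapsto\langle v_j,\phi(j,a)\rangle$ is not constant. As $\lambda\to\infty$, the two versions of $\pi_\tau(\cdot|j)$ concentrate on its maximizers and on its minimizers. For large $\lambda$ their total variation is thus at least $1/2$. Apply Lemma~\ref{lem:bits} with $m=r-1$, $E_j=\{j\}\times\cA$, $\rho(j)=w$ for $j<r$, and $\rho(r)=1-mw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbhead}]
The model $\tab$ contains the softmax head with one-hot embeddings, so it suffices to treat softmax heads. If $A=2$, then $r(\phi)=k=d$ and Theorem~\ref{thm:lbsoft} applies.

Let $A\ge3$, and let $\rho$ be uniform on $k$ inputs with linearly independent embeddings. The model realizes every strictly positive table on these inputs. At each of them form $b=\lfloor(A-1)/2\rfloor$ disjoint pairs of labels. This gives $m=kb\ge d/3$ blocks. According to its bit, a pair receives the probabilities $(\frac34kw,\frac14kw)$ or $(\frac14kw,\frac34kw)$. The remaining mass $1-mw$ is spread evenly over the unpaired labels. Conditions (i)--(iii) hold under \PSL, and Lemma~\ref{lem:bits} applies.
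\end{proof}

\subsection{Proofs of the Lower Bound in Theorem~\ref{thm:const} and of Proposition~\ref{prop:log}}\label{app:support}

\begin{lemma}\label{lem:support}
Let $\rho$ be uniform, and let $b\ge0$ and $z\ge1$ be integers with $b+z\le A$. Independently for each input $s$, draw a uniform $b$-subset $K_s$ of $[b+z]$. Suppose that $\pi^\star(\cdot|s)$ equals $p>0$ on $K_s$, vanishes on $[b+z]\setminus K_s$, and takes nonrandom values on the other labels. Let $u$ be the number of labels of $K_s$ not observed at a fixed input $s$. Then every student using \PSL{} satisfies
\[
\EE\,\ctv{\hat\pi}\ge p\,\EE\frac{uz}{u+z}.
\]
Also, $\EE u=b(1-p/S)^n$ and $\operatorname{Var}u\le\EE u$.
\end{lemma}

\begin{proof}
Given the data, let $U$ be the set of the $u+z$ labels in $[b+z]$ that are unseen at $s$. All teachers compatible with the data have the same likelihood. Hence each label in $U$ lies in $K_s$ with posterior probability $\gamma=u/(u+z)$. Put $q=\hat\pi(U|s)$. Testing total variation on $U\cap K_s$ and on $U\setminus K_s$ gives
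\[
\EE[\TV_s\mid\text{data}]\ge up-\gamma q,\qquad\EE[\TV_s\mid\text{data}]\ge(1-\gamma)q .
\]
Averaging these with weights $1-\gamma$ and $\gamma$ gives the bound $(1-\gamma)up=puz/(u+z)$. The law of $u$ depends neither on $s$ nor on the teacher, and its moments follow from Lemma~\ref{lem:unseen}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:const}]
Differentiation shows that the maximizer $\lambda$ in \eqref{eq:kappa} satisfies $\lambda=1+y$ with $y=e^{-\lambda/2}$. It follows that $\kappa=y^2/(1+y)$. Take
\[
b=\lfloor(A-1)/\lambda\rfloor,\qquad z=A-1-b\ge1,\qquad p=\lambda S/n .
\]
Since $n\ge SA$, we have $bp\le1$, and label $A$ receives the remaining mass. As $(1-\lambda/n)^n=y^2+O(1/n)$ and $n\ge A$, Lemma~\ref{lem:support} gives $\EE|u-Ay^2/\lambda|=O(\sqrt A)$. Also $z=Ay/\lambda+O(1)$. The function $uz/(u+z)$ is $1$-Lipschitz in each argument, so
\[
R_n^{\ptl}(\tab)\ge\frac{\lambda S}{n}\Big(\frac A\lambda\cdot\frac{y^2}{1+y}-O(\sqrt A)\Big)=\big(\kappa-O(A^{-1/2})\big)\frac{SA}n.\qedhere
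\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $m=n/d$, $b=\lceil4m/\log m\rceil$, $S=d$ and $A=b+1$. Let $\Pi$ consist of the teachers that, at each input, are uniform on all labels but one. These functions take only the values $0$ and $1/b$. One pair $(s,a)$ per input can be shattered, whereas two pairs with the same input are never both $0$. So the pseudo-dimension is $d$.

Apply Lemma~\ref{lem:support} with $z=1$ and $p=1/b$. We have $\EE u\ge be^{-2m/b}\ge b/\sqrt m\ge4$, so $\PP(u=0)\le1/4$ by Chebyshev's inequality. The risk is therefore at least $\frac1b\cdot\frac12\cdot\frac34\gtrsim(\log m)/m$.
\end{proof}

\section{Arguments for Specific Learners}

\subsection{Proof of Theorem~\ref{thm:sel}}\label{app:sel}

\begin{proof}
Let $\beta=\gamma/(3n)$, and choose $N$ with $(1-\beta^n)^N\le\gamma/2$. The inputs are the subsets $s\subset[N]$. Under $\rho$, each element belongs to $s$ independently with probability $\beta$. For $j\in\{0,\dots,N\}$, put $y_s(j)=\beta$ if $j\in s\cup\{0\}$ and $y_s(j)=1/\beta$ otherwise.

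Take distinct unit vectors $v_0,\dots,v_N\in\RR^2$. The matrix $\Gamma_{jl}=\exp(\lambda(\langle v_j,v_l\rangle-1))$ tends to the identity as $\lambda\to\infty$. Fix $\lambda$ so large that $\Gamma$ is invertible and $c_s=\Gamma^{-1}y_s$ has positive entries for every $s$. Let $\cA=\{*,0,\dots,N\}$ and
\[
\phi(s,*)=0,\qquad\phi(s,l)=\big(\lambda v_l,\ \log c_s(l)-\lambda\big),\qquad\theta_j=(v_j,1).
\]
Then $\pi_{\theta_j}(*|s)=1/(1+(\Gamma c_s)(j))=1/(1+y_s(j))$.

Let $\pi^\star=\pi_{\theta_0}$. With probability at least $1-n\beta-(1-\beta^n)^N\ge1-\gamma$, all sampled labels equal $*$ and some $j\in[N]$ belongs to every sampled input. For this $j$ we have $\mathsf{SEL}(\pi_{\theta_j})=0$. On the inputs that do not contain $j$, the two probabilities of $*$ differ by $(1-\beta)/(1+\beta)$. Hence $\ctv{\pi_{\theta_j}}\ge(1-\beta)^2/(1+\beta)\ge1-3\beta\ge1-\gamma$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:ub} and Corollary~\ref{cor:main}}\label{app:ub}

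\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The sets $C_i=\{\theta\in\Theta:\pi_\theta(a_i|s_i)\ge\pi^\star(a_i|s_i)\}$ are i.i.d., closed and convex. They take finitely many values, and all contain the teacher's parameter. The point $\hat\theta$ has least norm in their intersection. By \eqref{eq:onesided}, the loss is at most the probability that an independent copy of $C_1$ does not contain $\hat\theta$. Lemma~\ref{lem:scenario} gives the tail bound.

Each of the $d$ terms in \eqref{eq:B} integrates to $1/(n+1)$ over $\eps\in[0,1]$, which gives the bound in expectation. Finally, for $X\sim\mathsf{Binomial}(n,\eps)$,
\[
B_{n,d}(\eps)\le e^d\,\EE e^{-X}\le\exp\big(d-(1-e^{-1})n\eps\big)\le\exp(d-n\eps/2).
\]
Take $\eps=2(d+\log(1/\delta))/n$. If this is at least $1$, there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorems~\ref{thm:lb} and~\ref{thm:ub} give the identity and the upper bound on the risk. Theorem~\ref{thm:ub} and the bound $\TV\le1$ give the last assertion. By Markov's inequality, $\sup_\Pi R_n^{\ptl}(\Pi)\ge\eps B_{n,d}(\eps)$ for every $\eps\in(0,1)$. For $d\ge2$, take $\eps=(d-d^{2/3})/n$. The binomial variable has variance at most $d$, so Chebyshev's inequality gives $B_{n,d}(\eps)\ge1-d^{-1/3}$. For $d=1$ the stated lower bound is $0$.
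\end{proof}

\subsection{Proof of Theorem~\ref{thm:mis}}\label{app:mis}

The proof is a compression argument in the style of \citet{lw}.

\begin{proof}
Let $\ell_i(\theta)=(1-\pi_\theta(a_i|s_i)/\pi^\star(a_i|s_i))_+\in[0,1]$ and $\hat L=\frac1n\sum_i\ell_i$. The student can compute these functions, and their sublevel sets are closed and convex. By \eqref{eq:onesided}, $\EE\ell_i(\theta)=L(\theta):=\ctv{\pi_\theta}$.

Put $m=\lceil n/d\rceil$. For $I\subset[n]$ with $|I|\le d$ and $c\in\{0,\frac1m,\dots,1\}^I$, let $\theta_{I,c}$ be the least-norm point of $\{\theta\in\Theta:\ell_i(\theta)\le c_i\text{ for all }i\in I\}$, whenever this set is nonempty. There are at most $N=(en/d)^d(m+1)^d$ pairs $(I,c)$. The student outputs $\pi_{\tilde\theta}$, where $\tilde\theta$ minimizes $\hat L$ among these candidates.

Fix $\theta^\circ$ with $L(\theta^\circ)\le\opt+1/n$, and round each $\ell_i(\theta^\circ)$ up to a multiple $c_i$ of $1/m$. By Lemma~\ref{lem:radon}, the least-norm point satisfying all $n$ constraints $\ell_i\le c_i$ is a candidate. Hence
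\begin{equation}\label{eq:emp}
\hat L(\tilde\theta)\le\hat L(\theta^\circ)+d/n .
\end{equation}

We use the Chernoff and Bernstein inequalities in the following form. A sum of independent $[0,1]$-valued variables with total mean $\mu$ falls below $\mu-\sqrt{2\mu t}$ with probability at most $e^{-t}$, and it exceeds $\mu+\sqrt{2\mu t}+t$ with probability at most $e^{-t}$. Take $t=\log((N+1)/\delta)\lesssim\Lambda$. Each $\theta_{I,c}$ depends only on the samples in $I$, so the first inequality applies conditionally to the other samples. By a union bound, with probability at least $1-\delta$,
\[
L(\tilde\theta)\le\hat L(\tilde\theta)+\frac dn+\sqrt{\frac{2tL(\tilde\theta)}{n}},
\qquad
\hat L(\theta^\circ)\le L(\theta^\circ)+\sqrt{\frac{2tL(\theta^\circ)}{n}}+\frac tn .
\]
Combine these with \eqref{eq:emp}, and use that $x\le\alpha+\sqrt{\beta x}$ implies $x\le\alpha+\beta+\sqrt{\alpha\beta}$ for $x,\alpha,\beta\ge0$.
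\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:const}}\label{app:const}

\begin{proof}
Fix an input $s$, and put $\lambda_a=n\rho(s)\pi^\star(a|s)$. Let $I_a$ indicate that $(s,a)$ is unseen, so that $\mu_a:=\EE I_a\le e^{-\lambda_a}$. Let $U=\{a:I_a=1\}$, and let $\bar\lambda$ be the average of $\lambda_a$ over $U$ when $U$ is nonempty. The student satisfies
\[
X:=n\rho(s)\TV_s=\sum_{a\in U}(\lambda_a-\bar\lambda)_+ .
\]
It suffices to show that $\EE X\le\kappa A+3\sqrt A$ and to sum over $s$.

Suppose that $X>0$. Let $T=\{a\in U:\lambda_a>\bar\lambda\}$, $\gamma=|T|/|U|\in(0,1)$ and $t=\kappa/\gamma$. Since $(1-\gamma)|T|=\gamma|U\setminus T|$,
\[
X=(1-\gamma)\sum_{a\in T}(\lambda_a-t)+\gamma\sum_{a\in U\setminus T}(t-\lambda_a)\le\sum_{a\in\cA}I_af(\lambda_a),
\]
where $f(v)=(1-\gamma)(v-t)_++\gamma(t-v)_+$. The function $f$ is $1$-Lipschitz and $f(0)=\kappa$. We claim that $f(v)\le\kappa e^v$ for all $v\ge0$. This is clear for $v\le t$. For $v>t$ it is a rearrangement of
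\[
v\le\kappa(1+e^{v/2})^2\le\kappa\Big(\frac1\gamma+\frac{e^v}{1-\gamma}\Big),
\]
which follows from \eqref{eq:kappa} and the Cauchy--Schwarz inequality. Hence $\sum_a\mu_af(\lambda_a)\le\kappa A$.

Because $f$ depends on the data, we bound the fluctuation uniformly in $f$. Put $Y(v)=\sum_{a:\lambda_a\ge v}(I_a-\mu_a)$. Then
\[
\sum_a(I_a-\mu_a)f(\lambda_a)=\kappa Y(0)+\int_0^\infty f'(v)Y(v)\,\mathrm dv .
\]
It follows that $X\le\kappa A+\kappa|Y(0)|+\int_0^\infty|Y(v)|\,\mathrm dv$, and this also holds when $X=0$. By Lemma~\ref{lem:unseen}, $\EE|Y(v)|\le\sqrt A\,e^{-v/2}$. Therefore $\EE X\le\kappa A+(\kappa+2)\sqrt A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

Up to constants, the tail bound can also be derived from stable compression \citep{bhmz}. We give a direct proof from the set-pair inequality of \citet{bol}: if finite sets $J_1,\dots,J_N$ of size at most $m$ and $F_1,\dots,F_N$ of size at most $r$ satisfy $J_i\cap F_j=\emptyset$ exactly when $i=j$, then $N\le\binom{r+m}{m}$.

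\begin{proof}
Every minimizer agrees with the teacher at the sampled inputs. By \eqref{eq:ident}, its loss is at most
\[
X=\rho\Big\{s:V_s\not\subset\sum_{i\le n}V_{s_i}\Big\}.
\]
For $\tab$ the same is true with the spaces $V_s$ of the one-hot softmax head, for which $X$ is the mass of the unseen inputs.

Draw $m$ further inputs. For an $m$-subset $J\subset[n+m]$, let $W_J=\sum_{i\notin J}V_{s_i}$. Call $J$ \emph{exposed} if $V_{s_j}\not\subset W_J$ for every $j\in J$. By exchangeability, $\binom{n+m}{m}\EE X^m$ is the expected number of exposed sets.

For each exposed $J$, choose a minimal $F_J\subset[n+m]\setminus J$ with $\sum_{i\in F_J}V_{s_i}=W_J$. Its inputs are distinct and irredundant, so $|F_J|\le r$. Suppose that $J$ and $J'$ are exposed and $J\cap F_{J'}=\emptyset$. Then $W_{J'}\subset W_J$. Every $j\in J$ thus has $V_{s_j}\not\subset W_{J'}$, which forces $j\in J'$. Hence $J=J'$. The set-pair inequality gives
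\[
\EE X^m\le\binom{r+m}{m}\Big/\binom{n+m}{m}=\prod_{i=1}^m\frac{r+i}{n+i}\le\Big(\frac{r+m}{n}\Big)^m .
\]
Take $m=1$ for the expectation. For the tail, apply Markov's inequality with $m=\lceil\log(1/\delta)\rceil$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Unseen Outcomes}

\begin{lemma}\label{lem:unseen}
Consider distinct outcomes with probabilities $p_1,\dots,p_b$, and let $u$ count those that do not appear in $n$ i.i.d.\ draws. Then $\operatorname{Var}u\le\EE u=\sum_j(1-p_j)^n$.
\end{lemma}

\begin{proof}
The indicators of being unseen have nonpositive covariances, since $(1-p_i-p_j)^n\le(1-p_i)^n(1-p_j)^n$.
\end{proof}

\subsection{Random Convex Programs}

The next two lemmas follow \citet{cc} and \citet{cg}. Given closed convex sets in $\RR^d$ with a common point and a finite index set $I$, let $\theta_I$ be the least-norm point of the intersection of the sets indexed by $I$. Put $\theta_\emptyset=0$. Call $i\in I$ \emph{essential} if $\theta_{I\setminus\{i\}}\ne\theta_I$. In that case $\|\theta_{I\setminus\{i\}}\|<\|\theta_I\|$, because least-norm points are unique.

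\begin{lemma}\label{lem:radon}
At most $d$ indices of $I$ are essential. Moreover, $\theta_I=\theta_J$ for some $J\subset I$ with $|J|\le d$.
\end{lemma}

\begin{proof}
Suppose that $i_1,\dots,i_{d+1}$ are essential. By Radon's theorem, the $d+2$ points $\theta_I$ and $\theta_{I\setminus\{i_l\}}$, $l\in[d+1]$, split into two groups whose convex hulls share a point $y$. Each set indexed by $I$ misses at most one of the points. It therefore contains a whole group, and so it contains $y$. The group without $\theta_I$ shows that $\|y\|<\|\theta_I\|$, a contradiction. For the second claim, take a minimal $J\subset I$ with $\theta_J=\theta_I$. All of its indices are essential in $J$.
\end{proof}

\begin{lemma}\label{lem:scenario}
Let $C,C_1,C_2,\dots$ be i.i.d.\ closed convex subsets of $\RR^d$ that take finitely many values, all containing a common point. Let $n\ge d\ge1$, let $\hat\theta$ be the least-norm point of $\bigcap_{i\le n}C_i$, and put $\nu(\theta)=\PP(\theta\notin C)$. Then $\PP(\nu(\hat\theta)>\eps)\le B_{n,d}(\eps)$ for all $\eps\in(0,1)$.
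\end{lemma}

\begin{proof}
\emph{Step 1: perturbation.} Let $U_i,W_i$, $i\ge1$, be independent uniform variables on $(0,1)$, independent of the sets. Fix $\eta>0$. In this proof, $\theta_I$ refers to the closed convex sets $\{\theta:\dist(\theta,C_i)\le\eta U_i\}$. Let
\[
T(I)=\{i\in I:\dist(\theta_I,C_i)=\eta U_i\}.
\]
For $j\notin I$, the variable $U_j$ is independent of $(\theta_I,C_j)$. Almost surely, then, $\dist(\theta_I,C_j)\ne\eta U_j$ for all finite $I$ and all $j\notin I$, and the $W_i$ are distinct. We work on this event. Applying it to $I\setminus\{i\}$ shows that every $i\in T(I)$ is essential, so $|T(I)|\le d$ by Lemma~\ref{lem:radon}. The remaining constraints of $I$ hold in a neighborhood of $\theta_I$. A local minimum of a convex problem is global, so
\begin{equation}\label{eq:active}
\theta_J=\theta_I\quad\text{whenever }T(I)\subset J\subset I .
\end{equation}

\emph{Step 2: an exact law.} For $m\ge d$, let $J_m$ consist of $T([m])$ and the $d-|T([m])|$ other indices in $[m]$ with the largest $W_i$. Thus $|J_m|=d$. For a $d$-set $I$, call $j\notin I$ \emph{harmless} if
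\[
\dist(\theta_I,C_j)<\eta U_j\qquad\text{and}\qquad W_j<W_i\ \text{ for all }i\in I\setminus T(I).
\]
For $I\subset[m]$, we claim that $J_m=I$ if and only if every $j\in[m]\setminus I$ is harmless. If $J_m=I$, then \eqref{eq:active} gives $\theta_I=\theta_{[m]}$ and $T(I)=T([m])$, and both conditions follow. Conversely, if all these $j$ are harmless, the first condition gives $\theta_{[m]}=\theta_I$ and $T([m])=T(I)$. The second then gives $J_m=I$.

Let $Z_I$ be the conditional probability, given the triples $(C_i,U_i,W_i)_{i\in I}$, that a fresh index is not harmless. Summing the claim over all $d$-sets $I\subset[m]$ gives
\[
1=\binom md\,\EE(1-Z_{[d]})^{m-d}\qquad\text{for every }m\ge d .
\]
The density $d\,z^{d-1}$ on $[0,1]$ satisfies the same equations. A law on $[0,1]$ is determined by its moments, so this is the density of $Z_{[d]}$. Using the claim once more,
\[
\PP(Z_{J_n}>\eps)=\binom nd\int_\eps^1(1-z)^{n-d}\,d\,z^{d-1}\,\mathrm dz=B_{n,d}(\eps).
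\]
The last equality holds because both sides are the probability that the $d$-th smallest of $n$ independent uniform variables exceeds $\eps$.

\emph{Step 3: removing the perturbation.} Write $\theta^\eta=\theta_{[n]}=\theta_{J_n}$ and $Z^\eta=Z_{J_n}$, and let $\eta\to0$ along a sequence. We have $\|\theta^\eta\|\le\|\hat\theta\|$, and every limit point of $\theta^\eta$ lies in $\bigcap_{i\le n}C_i$. Hence $\theta^\eta\to\hat\theta$. For all small $\eta$, each of the finitely many values of $C$ that miss $\hat\theta$ is then at distance more than $\eta$ from $\theta^\eta$. A fresh index with such a value is not harmless. So almost surely $Z^\eta\ge\nu(\hat\theta)$ for all small $\eta$, and Fatou's lemma gives
\[
\PP(\nu(\hat\theta)>\eps)\le\liminf_{\eta\to0}\PP(Z^\eta>\eps)=B_{n,d}(\eps).\qedhere
\]
\end{proof}

\end{document}
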